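# Compressive sensing for causal ill-posed problems and the recovery of sparse wave sources from finitely many time signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study compressive sensing for linear inverse problems that are causal with respect to a depth variable. The unknown is sparse on each level set of the depth, and its support may move off any grid. The main application is the recovery of an initial pressure from delay-and-sum signals. These are recorded on an arbitrarily small boundary patch of a smooth convex domain that contains the source and all variations of the known smooth sound speed.

Suppose first that one fan of rays covers the source region without caustics or multiple arrivals. Then, in the plane, $2k$ signals determine every source with at most $k$ atoms on each wave front. The estimate is Lipschitz in a weak norm, and it fails for fewer signals of this type. In any dimension, $2s+2$ signals suffice when the cross sections lie in a compact analytic family with $s$ parameters.

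For an arbitrary medium, including caustics and trapping, $O(k)$ signals give uniqueness as soon as the recording time exceeds the largest travel time to the patch. The implied constant depends only on the medium, the geometry and the recording time. Under a regularity bound on the sparse sources, the recovery is Hölder stable. Nonnegative sources and planar shapes are recovered by convex optimization, which in dimension $n$ uses $O(k^{n-1})$ signals.

**Keywords:** Compressive sampling, ill-posed problems, Volterra operators, photoacoustic tomography, sparse recovery

## 1 Introduction

In many inverse problems $Kf=y$, the data consist of one function for each sensor of a large array. For sparse vectors, compressed sensing shows that the number of measurements can be reduced almost to the number of nonzero entries [7]. One would like a corresponding principle for operator equations: a number of data channels proportional to the sparsity of $f$ should determine $f$ stably at all resolutions, even if $K$ is ill-posed.

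Herrholz and Teschke [13] formulated this program on the basis of Eldar's analog sensing model [10]. They mix the channels by one matrix $A$ with $p$ rows and arrive at infinitely many equations
$$y_\lambda=AD_\lambda d_\lambda,\qquad \lambda\in\Lambda. \tag{1.1}$$
The diagonal matrices $D_\lambda$ represent $K$, and the vectors $d_\lambda$ share a sparse support. Thus finitely many channels serve an infinite-dimensional class of unknowns. The theory requires an exact diagonalization of $K$, which is unavailable in most applications, see the discussion in [2]. Its error bound also contains a stabilization term that does not vanish with the noise.

Later work has treated other operators, mostly for unknowns with finitely many degrees of freedom [1, 2, 14]. In particular, Alberti, Felisi, Santacesaria and Trapasso [2] replace diagonalization by a quasi-diagonalization. Their number of samples is proportional, up to logarithms, to the number of active wavelets. For an image with an edge, it grows as the required accuracy increases.

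In photoacoustic tomography, channel mixing was studied in [20] for constant sound speed, assuming that suitably transformed data are sparse. For variable speed, Stefanov and Uhlmann [21] proved uniqueness from all signals on a patch, and stability when all singularities are visible. If an open set of singularities is invisible, even these complete data admit no Hölder estimate for general sources [17].

We carry out the program of [13] for operators that are triangular rather than diagonal. The model (1.1) is replaced by
$$y(t)=AD_tf_t+\int_0^tV_{t,r}f_r\,dr, \tag{1.2}$$
where $f_r$ is the slice of $f$ at depth $r$. The memory term need not be small. The slices need no common support and no separation between their atoms or jumps. We prove the following.

* For every smooth operator of the form (1.2), suitable masks give a two-sided estimate, in a weak norm, on differences of sparse sources (Theorem 5). In the plane the estimate holds with $2k$ channels for $k$ atoms per slice, and not with fewer.
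* Delay-and-sum measurements of a wave on an arbitrarily small patch have the form (1.2) if one regular fan of rays covers the source region (Theorem 9).
* In an arbitrary known smooth medium inside a convex domain, a number of channels linear in $k$ still gives uniqueness in the optimal time. Under a regularity bound it also gives Hölder stability (Theorem 11). No visibility or non-trapping condition is needed.

All results are uniform: one sensing operator serves the whole class of sources.

Several ingredients are classical. The reduction to Volterra equations goes back to Cormack [8], and layer stripping for piecewise constant functions appears in [15]. Closest in method are Rakesh [18] and Rakesh and Uhlmann [19]. They obtain uniqueness for potentials whose difference has one sign, or controls its own angular derivatives. These hypotheses fail for differences of sparse objects. Our main observation is that a substitute in a negative norm holds automatically for such differences, uniformly through collisions, and is enough to close Gronwall's inequality. Lemma 1 is a quantitative form of Markov's argument from the moment problem [16]. The use of resolution of singularities in Lemma 2 follows an idea of [3, 22].

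*Organization of the paper:* Section 2 sets up the sensing and sparsity models. Section 3 contains the recovery theory for causal operators. Section 4 treats the wave equation. Section 5 gives examples and a second application, to weighted Radon transforms.

## 2 Preliminaries

This section fixes the norms, the operators and the classes of sources. Measures are real and finite, and $\|\cdot\|_{\mathcal M}$ denotes the total variation norm. For a compactly supported distribution on a Euclidean space and $N\ge1$, put
$$\|\mu\|_{-N}=\sup\{|\langle\mu,\varphi\rangle|:\ \|\varphi\|_{C^N}\le1\}.$$
The norm $\|\cdot\|_{-1}$ is equivalent to the bounded Lipschitz norm. Mollifying the test function and optimizing the scale gives
$$\|\mu\|_{-1}\le C\|\mu\|_{\mathcal M}^{1-1/N}\|\mu\|_{-N}^{1/N}. \tag{2.1}$$

### 2.1 Causal sensing model

Let $n\ge2$ and $\tau>0$, and let $Q\subset\mathbb R^{n-1}$ be a closed ball. A source is a measure $f$ on $(0,\tau)\times Q$, with coordinates $(r,\xi)$. Choose a positive measure $\rho$ with respect to which the $r$-marginal of $|f|$ is absolutely continuous, and disintegrate $f=\int\delta_r\otimes f_r\,d\rho(r)$. We call the measures $f_r$ the *slices* of $f$ and set
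$$\Psi_N(f)=\int\|f_r\|_{-N}\,d\rho(r).$$
This norm does not depend on $\rho$. We use a common $\rho$ when comparing sources, and Lebesgue measure when they are functions. Statements about slices are meant for almost every $r$.

**Definition 1 (causal operator)** *Let $a:\mathbb R^{n-1}\to\mathbb R^p$ and $\kappa:\mathbb R^n\to(0,\infty)$ be smooth. Let $V$ be a smooth $\mathbb R^p$-valued function on $\{0\le r\le t\le\tau\}\times\mathbb R^{n-1}$. The causal operator with masks $a=(a_1,\dots,a_p)$, weight $\kappa$ and kernel $V$ maps $f$ to the $\mathbb R^p$-valued measure $Tf$ on $(0,\tau)$ given by*
$$\langle Tf,w\rangle=\int\Big(\kappa(r,\xi)a(\xi)w(r)+\int_r^\tau V(t,r,\xi)w(t)\,dt\Big)\,df(r,\xi). \tag{2.2}$$

With $A\mu=\int a\,d\mu$, $D_r\mu=\kappa(r,\cdot)\mu$ and $V_{t,r}\mu=\int V(t,r,\cdot)\,d\mu$, this is (1.2). In applications the weight is given, the masks can be chosen, and the kernel depends on that choice.

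### 2.2 Sparsity models

**Definition 2 (analytic family)** *Let $\Theta\subset\mathbb R^s$ and $X\subset\mathbb R^m$ be compact, and let $\lambda$ be a measure on $X$. Let $\omega$ and $\Phi$ be real analytic near $\Theta\times X$, with values in $\mathbb R$ and $\mathbb R^{n-1}$, and let $\Phi(\Theta\times X)\subset Q$. The measures $F_\theta$, $\theta\in\Theta$, defined by*
$$\langle F_\theta,\varphi\rangle=\int_X\omega(\theta,x)\,\varphi(\Phi(\theta,x))\,d\lambda(x)$$
*form an analytic family with $s$ parameters.*

Examples are sums of point masses, and sums of polynomial densities on ellipsoids or simplices. The components may overlap, collide or degenerate.

We compare a sparse source $f$ with a competitor $g$ in six cases. Here $k\ge1$, and the last column gives the number of channels that we shall use.

| case | $n$ | slices of $f$ | competitor $g$ | $p$ |
|---|---|---|---|---|
| (a) | $2$ | at most $k$ atoms | same type | $2k$ |
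| (b) | $\ge2$ | at most $k$ atoms | same type | $2nk+2$ |
| (c) | $\ge2$ | at most $k$ atoms | any $g\ge0$ | $\binom{2k+n-1}{n-1}$ |
| (d) | $2$ | piecewise constant, at most $k$ jumps | same type | $2k+1$ |
| (e) | $2$ | values $0$ and $1$, at most $k$ jumps | any $0\le g\le1$ | $k+1$ |
| (f) | $\ge2$ | in a fixed analytic family | same type | $2s+2$ |

"At most $k$ atoms" means a linear combination of at most $k$ point masses. In (d) and (e), an integrable function $f$ is identified with the measure $Jf\,dr\,d\xi$, where $J\ge0$ is a fixed smooth bounded function, usually a Jacobian. Positions, amplitudes and parameters may depend measurably on $r$, so the classes are in general infinite-dimensional.

## 3 Sparse recovery for causal operators

We first bound a single slice of $f-g$ by its measurements. The bound has to be linear, because a Hölder bound would not survive Gronwall's inequality.

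### 3.1 Estimates for a single slice

Let $\mathcal Z_N$ be the cone of measures $\mu$ on $Q$ for which there are nodes $\xi_1,\dots,\xi_N\in Q$ and a polynomial $P$ with
$$|P(\xi)|=\prod_{j=1}^N|\xi-\xi_j|\quad\text{for all }\xi,\qquad P\mu\ge0. \tag{3.1}$$
Nodes may be repeated.

**Lemma 1** *There is a constant $C=C(N,Q)$ such that every $\mu\in\mathcal Z_N$ satisfies*
$$\|\mu\|_{-N}\le C\max_{|\alpha|\le N}|\langle\mu,\xi^\alpha\rangle|.$$

*Proof.* Let $\|\varphi\|_{C^N}\le1$. Write
$$\varphi(\xi)=\varphi(\xi_1)+\sum_i(\xi-\xi_1)_i\,\varphi_i(\xi),\qquad \varphi_i(\xi)=\int_0^1\partial_i\varphi(\xi_1+t(\xi-\xi_1))\,dt.$$
Then $\|\varphi_i\|_{C^{N-1}}\le1$. Expand each $\varphi_i$ in the same way at $\xi_2$, and continue through all nodes. This gives a polynomial $H$ of degree less than $N$ with $|\varphi-H|\le(n-1)^N|P|$. The coefficients of $H$ and $P$ are bounded in terms of $N$ and $Q$. Since $\int|P|\,d|\mu|=\langle\mu,P\rangle$ by (3.1),
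$$|\langle\mu,\varphi\rangle|\le|\langle\mu,H\rangle|+(n-1)^N\langle\mu,P\rangle .$$
Both terms are bounded by the moments of order at most $N$. □

**Lemma 2** *Let an analytic family with $s$ parameters and a weight $\kappa$ be given. There is $N\ge1$ such that, for almost every choice of $2s+2$ polynomial masks of degree at most $N$, some constant $C$ satisfies*
$$\|F_\theta-F_{\theta'}\|_{-N}\le C\,|AD_r(F_\theta-F_{\theta'})|\qquad(\theta,\theta'\in\Theta,\ 0\le r\le\tau).$$

*Proof.* Put $\vartheta=(\theta,\theta')$ and $\mu_\vartheta=F_\theta-F_{\theta'}$. The moments $m_\alpha(\vartheta)=\langle\mu_\vartheta,\xi^\alpha\rangle$ extend holomorphically to one complex neighborhood of $\Theta^2$. An increasing sequence of coherent ideal sheaves is locally stationary [12]. Hence the ideal sheaf $\mathcal I$ generated by all $m_\alpha$ is locally generated by finitely many of them. Where $\mathcal I$ is zero we have $\mu_\vartheta=0$, and there is nothing to prove.

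Elsewhere we use Hironaka's principalization theorem [5]. It provides, locally, a proper surjective analytic map $\pi$ from a $2s$-dimensional manifold such that $\pi^*\mathcal I$ is generated near each point by a monomial in suitable coordinates. By compactness it suffices to treat finitely many closed coordinate cubes $u\in[-1,1]^{2s}$. On a neighborhood of each,
$$m_\alpha(\pi(u))=u^e\,\tilde m_\alpha(u),$$
where $e$ is a multi-index and the analytic functions $\tilde m_\alpha$ have no common zero.

If a smooth function $H$ is divisible by $u^e$, Taylor's formula gives
$$u^{-e}H(u)=\int_{[0,1]^{2s}}(\partial^eH)(t_1u_1,\dots,t_{2s}u_{2s})\,d\lambda_e(t), \tag{3.2}$$
with a finite measure $\lambda_e$ that depends only on $e$. Define $\langle\zeta_u,\varphi\rangle$ as the right side of (3.2) for $H(u)=\langle\mu_{\pi(u)},\varphi\rangle$. Then $\zeta_u$ is a compactly supported distribution that depends smoothly on $u$, and $\|\zeta_u\|_{-N}$ is bounded on the cube if $N\ge|e|$. Its moments are $\tilde m_\alpha(u)$. Moments determine a compactly supported distribution, so
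$$\mu_{\pi(u)}=u^e\zeta_u,\qquad \zeta_u\neq0. \tag{3.3}$$

In particular, $D_r\zeta_u$ has a nonzero moment. By compactness we can fix $N\ge\max(1,|e|)$, the same for all cubes, such that this happens in order at most $N$ for all $(r,u)$ near $[0,\tau]\times[-1,1]^{2s}$.

For fixed $(r,u)$, the tuples of masks with $AD_r\zeta_u=0$ form a subspace of codimension $2s+2$. These subspaces depend smoothly on $2s+1$ parameters, so their union has measure zero. For all other masks, $|AD_r\zeta_u|$ has a positive minimum, and therefore $\|\zeta_u\|_{-N}\le C|AD_r\zeta_u|$. Multiplying by $|u^e|$ and using (3.3) completes the proof. □

**Proposition 3** *Let $\kappa$ be given. In each of the cases (a)–(f) there are $p$ polynomial masks, an integer $N\ge1$, a constant $C_0$ and a cone $\mathcal Z$ that contains the slices of all differences $f-g$, such that*
$$\|\mu\|_{-N}\le C_0|AD_r\mu|\qquad(\mu\in\mathcal Z,\ 0\le r\le\tau). \tag{3.4}$$
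*In the cases (a), (c), (d) and (e), the masks are the monomials of degree at most $N=2k-1$, $2k$, $2k$ and $k$, respectively.*

*Proof.* In these four cases we take $\mathcal Z=\mathcal Z_N$. We verify (3.1) with the following nodes and a suitable sign of $P$.

* In (a), take all atoms of $f_r-g_r$ but one. Then $P(f_r-g_r)$ is a multiple of one point mass.
* In (c), take each atom of $f_r$ twice. Then $Pf_r=0$, and $P$ has constant sign.
* In (d), take one node for each of the at most $2k$ sign changes of $f_r-g_r$.
* In (e), take the jumps of $f_r$. The difference is nonnegative where $f_r=1$ and nonpositive elsewhere.

Missing nodes are placed at a boundary point of $Q$, in pairs in case (c). The cone $\mathcal Z_N$ is invariant under $D_r$, and $\|\mu\|_{-N}\le C\|D_r\mu\|_{-N}$. So (3.4) follows from Lemma 1.

Case (f) is Lemma 2, with $\mathcal Z$ the cone generated by the differences. For (b), apply Lemma 2 to the family $\sum_{j\le k}c_j\delta_{\xi_j}$ with $|c_j|\le1$, which has $nk$ parameters. The bound on the amplitudes is removed by homogeneity. □

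### 3.2 A recovery theorem for all slices

**Lemma 4** *Let $T$ be a causal operator that satisfies (3.4). There is a constant $C$ such that every source $\sigma$ obeys*
$$\|T\sigma\|_{\mathcal M}\le C\Psi_N(\sigma),\qquad \Psi_N(\sigma)\le C\Big(\|T\sigma\|_{\mathcal M}+\int\operatorname{dist}(\sigma_r,\mathcal Z)\,d\rho\Big), \tag{3.5}$$
*where the distance is taken in $\|\cdot\|_{-N}$.*

*Proof.* By smoothness, $|AD_r\mu|+|V_{t,r}\mu|\le C_1\|\mu\|_{-N}$ for all measures $\mu$ on $Q$. This gives the first inequality. Together with (3.4), it also gives
$$\|\mu\|_{-N}\le C_0|AD_r\mu|+(1+C_0C_1)\operatorname{dist}(\mu,\mathcal Z).$$
Put $E(t)=\int_{(0,t)}\|\sigma_r\|_{-N}\,d\rho$. By (2.2), the measures $T\sigma$ and $AD_r\sigma_r\,d\rho(r)$ differ by a function whose modulus at almost every $t$ is at most $C_1E(t)$. Hence
$$E(t)\le C_0\|T\sigma\|_{\mathcal M}+(1+C_0C_1)\int\operatorname{dist}(\sigma_r,\mathcal Z)\,d\rho+C_0C_1\int_0^tE(t')\,dt'.$$
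The function $E$ is bounded, and Gronwall's inequality gives the second estimate. □

For the rest of this section, sources are supported in a compact set $B\subset(0,\tau)\times Q$.

**Theorem 5 (two-sided estimate)** *Let $T$ be a causal operator with the masks of Proposition 3 and any kernel. In each of the cases (a)–(f), all pairs $f,g$ satisfy*
$$C^{-1}\Psi_N(f-g)\le\|Tf-Tg\|_{\mathcal M}\le C\,\Psi_N(f-g). \tag{3.6}$$
*If $B$ has interior points, then in the cases (a) and (b) no causal operator with fewer than $2k$ masks satisfies (3.6), for any $N$ and $C$.*

*Proof.* The estimate follows from Proposition 3 and Lemma 4.

Now let $p<2k$. Choose an interval $I$ and distinct points $\xi_1,\dots,\xi_{2k}$ with $I\times\{\xi_j\}\subset B$. There is a nonzero $\mu=\sum_jc_j\delta_{\xi_j}$ with $A\mu=0$. Consider the source with slices
$$\sigma_r=\mathbf 1_I(r)\sin(mr)\,D_r^{-1}\mu$$
with respect to Lebesgue measure. It is a difference of two sources with $k$ atoms per slice. The first term in (1.2) vanishes, and integration by parts shows that the second is $O(1/m)$. But $\Psi_N(\sigma)$ has a positive limit as $m\to\infty$. □

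### 3.3 Convex constrained problems and their minimization

In the cases (c) and (e), the competitors form a convex set. Let $\mathcal C$ be the set of sources on $B$ with $g\ge0$ and $\|g\|_{\mathcal M}\le R$ in case (c), and with $0\le g\le1$ in case (e). Consider
$$\min_{g\in\mathcal C}\|y^\delta-Tg\|_{\mathcal M}. \tag{3.7}$$
Minimizers exist, since $\mathcal C$ is weak* compact and the residual is lower semicontinuous.

**Corollary 6 (noisy recovery)** *Let $T$ have the masks of case (c) or (e). Let $f\in\mathcal C$ and $\|y^\delta-Tf\|_{\mathcal M}\le\delta$. For every minimizer $f^*$ of (3.7) and every source $f^k$ that is sparse in the sense of that case,*
$$\Psi_N(f^*-f)\le C\big(\Psi_N(f-f^k)+\delta\big).$$

*Proof.* Minimality gives $\|T(f^*-f)\|_{\mathcal M}\le2\delta$. By (3.5), $\|T(f^*-f^k)\|_{\mathcal M}\le2\delta+C\Psi_N(f-f^k)$. Apply (3.6) to the pair $f^k,f^*$ and use the triangle inequality. □

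There is no stabilization term, and $R$ may be any upper bound for the mass of $f$.

For shapes, a projected iteration of the kind used in [13] has an error bound in a strong norm and needs no stopping rule. By the Cauchy–Schwarz inequality, $T$ is bounded from $L_2(B,J\,dr\,d\xi)$ to $L_2(0,\tau)^p$. Let $L>\|T\|^2$ and $g^0\in\mathcal C$, let $\mathbb P$ denote pointwise truncation to $[0,1]$, and put
$$g^{i+1}=\mathbb P\big(g^i+L^{-1}T^*(y^\delta-Tg^i)\big).$$

**Proposition 7** *Let $f$ and $T$ be as in case (e), and let $\|y^\delta-Tf\|_{L_2}\le\delta$. Then for all $i\ge1$,*
$$\int_B|g^i-f|\,J\,dr\,d\xi\le C\big(\delta+i^{-1/2}\big)^{1/(k+1)}.$$

*Proof.* The basic inequality for a projected gradient step [4, Lemma 2.3], whose proof holds in any Hilbert space, states that
$$\|y^\delta-Tg^{i+1}\|^2-\|y^\delta-Tg\|^2\le L\big(\|g^i-g\|^2-\|g^{i+1}-g\|^2\big)\qquad(g\in\mathcal C).$$
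The choice $g=g^i$ shows that the residuals decrease. Summing with $g=f$ then gives $\|y^\delta-Tg^i\|^2\le\delta^2+C/i$. By (3.6), $\sigma=f-g^i$ satisfies $\Psi_k(\sigma)\le C(\delta+i^{-1/2})$.

Each slice $\sigma_r$ has a bounded density and satisfies (3.1) with $k$ nodes. Outside a set of length $2k\varepsilon$ we have $|P|\ge\varepsilon^k$. Hence
$$\|\sigma_r\|_{\mathcal M}\le C\varepsilon+\varepsilon^{-k}\langle\sigma_r,P\rangle\le C\varepsilon+C\varepsilon^{-k}\|\sigma_r\|_{-k}.$$
Integrate in $r$ and optimize $\varepsilon$. □

## 4 Ill-posed wave problem and sparse recovery

We now turn to photoacoustic tomography. Let $\Omega\subset\mathbb R^n$ be open and convex with smooth boundary, and let $\Sigma\subset\partial\Omega$ be nonempty and relatively open. The sound speed $c>0$ is smooth, and $c-1$ has compact support in $\Omega$. The source $f$ is a measure on a compact set $B\subset\Omega$. The pressure solves
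$$\Box u:=c^{-2}\partial_t^2u-\Delta u=0\quad\text{in }\mathbb R^n\times(0,\infty),\qquad u(\cdot,0)=f,\quad\partial_tu(\cdot,0)=0,$$
and is extended by zero to $t<0$. The complete data $Kf$ are the values of $u$ on $\Sigma$. Geodesics and the travel time $\operatorname{dist}_c$ refer to the metric $c^{-2}dx^2$.

### 4.1 Sensing model

Fix a *focus* $z\notin\overline\Omega$ and put $r_z=\operatorname{dist}_c(z,\cdot)$. By convexity, after a rotation, every half-line from $z$ that meets $\Omega$ has a direction $(\xi,1)$ with $\xi\in\mathbb R^{n-1}$. Let $\Xi_z$ be the open set of $\xi$ for which this half-line enters $\Omega$ at a point $q(\xi)\in\Sigma$. The entry is transversal, so $q$ is smooth. A mask $a\in C_c^\infty(\Xi_z)$ defines the *delay-and-sum channel*
$$(Tf)(t)=\int a(\xi)\,u\big(q(\xi),\,t-|q(\xi)-z|\big)\,d\xi. \tag{4.1}$$
On $(0,\tau)$, this signal uses only the data on $\Sigma\times(0,\tau)$. For measures $f$ it is a distribution, defined by (4.2) below. For signals, $\|\cdot\|_{-l}$ denotes the norm dual to $C^l$, with test functions compactly supported in the recording interval.

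Let $G(z,\tau)$ be the set of $x\in\Omega$ with $r_z(x)<\tau$ for which the following hold:

* exactly one geodesic of length at most $\tau$ joins $z$ to $x$;
* $x$ is not conjugate to $z$ along it;
* its initial direction $\xi(x)$ belongs to $\Xi_z$.

Initial vectors of geodesics of bounded length form a compact set, and $\exp_z$ is a local diffeomorphism at non-conjugate points. Therefore the condition $x\in G(z,\tau)$ is open in $(x,\tau)$, and $(r,\xi)=(r_z(x),\xi(x))$ are smooth coordinates on $G(z,\tau)$. In these coordinates, slices lie on wave fronts.

**Lemma 8** *(i) For all sufficiently large $l$, every measure $f$ on $B$ satisfies $\|Tf\|_{-l}\le C\|f\|_{-1}$ on $(0,\tau)$. The restriction of $Tf$ to $(0,t)$ depends only on the restriction of $f$ to $\{r_z<t\}$.*

*(ii) On measures supported in a fixed compact subset of $G(z,\tau)$, the map $T$ agrees with a causal operator in the coordinates $(r,\xi)$. Its mask is $a$, and its weight does not depend on $a$.*

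*Proof.* Let $v$ vanish for $t<0$ and solve
$$\Box v=S:=\int a(\xi)\,\delta_{(q(\xi),\,|q(\xi)-z|)}\,d\xi .$$
Since $|q-z|\ge r_z(q)$, finite speed of propagation gives $v=0$ for $t<r_z(x)$. The extended pressure satisfies $\Box u=c^{-2}f\,\delta'(t)$. Integration by parts therefore yields
$$\langle Tf,w\rangle=\int\varphi_w\,df,\qquad\varphi_w(x)=-c^{-2}(x)\int v(x,t)\,w'(t)\,dt, \tag{4.2}$$
at first for smooth $f$.

In $\Omega$ we have $(c^2\Delta)^i(c^2\varphi_w)=c^2\varphi_{w^{(2i)}}$, and $v$ has finite order on bounded sets. Interior elliptic regularity shows that $\varphi_w$ is smooth in $\Omega$, with $C^1$ norm near $B$ at most $C\|w\|_{C^l}$ for large $l$. So (4.2) extends to measures, and (i) follows.

For (ii) we use propagation of singularities [9]. If $\Box v=S$ and $v$ vanishes for very negative times, then $\operatorname{WF}(v)$ lies in the union of $\operatorname{WF}(S)$ and the forward null bicharacteristics that start in $\operatorname{WF}(S)$.

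Our $S$ is conormal to the surface $\{(q,|q-z|)\}$. The null conormals at a point of this surface generate two rays: the continuation of the ray from $z$, and its reflection at $\partial\Omega$. By convexity, the reflected ray never meets $\Omega$. Hence, on $G(z,\tau)\times(-\infty,\tau]$, $v$ can be singular only where $t=r_z(x)$ and $\xi(x)\in\operatorname{supp}a$.

Fix $x_0\in G(z,\tau)$. By the last statement and a partition of unity, we may assume that $a$ is supported close to $\xi(x_0)$. The point $x_0$ is not in the cut locus of $z$. So the phase $\phi_+=r_z$ is smooth in a tube around the geodesic from its entry point to slightly beyond $x_0$. Let $\nu$ be the inner normal. Near the entry point and outside $\Omega$, let $\phi_-$ solve the eikonal equation with $\phi_-=\phi_+$ and $\partial_\nu\phi_-=-\partial_\nu\phi_+$ on $\partial\Omega$.

We use the progressing waves $\sum_{i\ge0}b_i^\pm(x)(t-\phi_\pm)_+^i/i!$ inside and outside $\Omega$, see [11]. The amplitudes solve the transport equations
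$$2\nabla\phi_\pm\cdot\nabla b_i^\pm+(\Delta\phi_\pm)\,b_i^\pm=\Delta b_{i-1}^\pm,\qquad b_{-1}^\pm=0.$$
Write $d\xi=J_\Sigma\,dq$ on $\Sigma$. Continuity across $\partial\Omega$, together with the jump of the normal derivative prescribed by $S$, gives the initial values
$$b_0^\pm=\frac{J_\Sigma\,a}{2\partial_\nu\phi_+},\qquad b_i^\pm=\frac{\partial_\nu b_{i-1}^+-\partial_\nu b_{i-1}^-}{2\partial_\nu\phi_+}\quad(i\ge1).$$
Sum the series by Borel's lemma. Cut the inner wave off beyond $x_0$ and the outer wave at a small distance from $\partial\Omega$, and call the result $\tilde v$.

The singularities of $\Box\tilde v-S$ are of three kinds: conormals to $\partial\Omega\times\mathbb R$, which are not null; covectors on reflected rays; and covectors at times later than $r_z(x_0)$. So $v-\tilde v$ is smooth near $(x_0,r_z(x_0))$. It also vanishes there for $t<r_z(x)$.

Consequently $v=b(x,t)\mathbf 1_{\{t\ge r_z(x)\}}$ on $G(z,\tau)\times(-\infty,\tau]$, where $b$ is smooth up to the front and equals $b_0^+$ on it. The equation for $b_0^+$ is linear and homogeneous along rays. Hence $c^{-2}b_0^+=\kappa\,a(\xi)$, with a smooth $\kappa>0$ that does not depend on $a$. Integration by parts in (4.2) gives (2.2) with $V=c^{-2}\partial_tb$. Finally, we extend $\kappa$ and $V$ from a neighborhood of the compact set by cutoff functions, keeping $\kappa$ positive. □

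### 4.2 A recovery theorem for one focus

**Theorem 9 (one focus)** *Assume $B\subset G(z,\tau)$. In each of the cases (a)–(f) there are $p$ channels (4.1), recorded on $(0,\tau)$, for which (3.6) holds. Corollary 6 and Proposition 7 apply to them. If $B$ has interior points, then in the cases (a) and (b) the estimate (3.6) fails for every system of fewer than $2k$ channels with focus $z$.*

*Proof.* Take the weight from Lemma 8 and the polynomials from Proposition 3. Multiply the polynomials by a function in $C_c^\infty(\Xi_z)$ that equals one on $\xi(B)$. On sources in $B$, the resulting channels agree with a causal operator with the polynomial masks, so Section 3 applies. The last statement follows from Lemma 8 and Theorem 5. □

The hypothesis does not require a large patch. Put $B'=B\cup\operatorname{supp}(c-1)$ and fix $q_0\in\Sigma$. For $0<\varepsilon<1$, the compact set $(1-\varepsilon)q_0+\varepsilon B'$ lies in $\Omega$, and this remains true when $q_0$ is moved slightly. Taking $\varepsilon$ small, we find that
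$$\text{for }z\notin\overline\Omega\text{ close to }q_0,\text{ every segment from }z\text{ to }B'\text{ enters }\Omega\text{ through }\Sigma. \tag{4.3}$$
If the metric has no conjugate points, for instance if $c\equiv1$, then $\exp_z$ is a diffeomorphism. Theorem 9 then applies to every patch, with $z$ as in (4.3) and any $\tau>\max_Br_z$.

### 4.3 A recovery theorem for arbitrary media

We now drop all assumptions on the rays. We assume only that the recording time $t_*$ satisfies
$$t_*>\max_{x\in B}\operatorname{dist}_c(x,\Sigma). \tag{4.4}$$
The threshold is optimal: for a time below it, a point mass at a farthest point produces no data at all.

The plan is to remove $B$ in finitely many caps, each of which is seen regularly from its own focus. A *box* for $(z,\tau)$ is a set $U$ with compact closure in $G(z,\tau)$ that has the form $(r',r'')\times\operatorname{int}Q$ in the coordinates $(r,\xi)$.

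**Lemma 10** *Assume (4.4). There are finitely many foci $z_j$, times $t_j<\tau_j<t_*$ and boxes $U_j$ for $(z_j,\tau_j)$, $1\le j\le M$, such that the compact sets*
$$B_0=B,\qquad B_j=B_{j-1}\cap\{r_{z_j}\ge t_j\}$$
*satisfy $B_M=\emptyset$ and*
$$B_{j-1}\cap\{r_{z_j}\le t_j\}\subset U_j. \tag{4.5}$$

*Proof.* Let $\mathcal F$ be the family of sets that can be obtained from $B$ by finitely many steps satisfying (4.5). A step that is admissible for a set is admissible for its subsets. Hence $\mathcal F$ is closed under finite intersections. By compactness, it suffices to show that $B_\infty=\bigcap\mathcal F$ is empty.

Suppose that it is not. By (4.4) there is $z'$ as in (4.3) with $\operatorname{dist}_c(z',B_\infty)<t_*$. Take a shortest geodesic from $z'$ to $B_\infty$, with endpoint $x_0$. It is straight until it meets $B'$, so it enters $\Omega$ through $\Sigma$. Let $z\notin\overline\Omega$ be a point on it shortly after $z'$.

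Any shortest path from $z$ to $B_\infty$, preceded by the segment $z'z$, is a shortest path from $z'$ and so has no corner. Thus $x_0$ is the only nearest point to $z$, and the minimizing geodesic is unique. The reversed geodesic minimizes beyond $z$, so $z$ and $x_0$ are not conjugate. Therefore $x_0\in G(z,\tau)$ for some $\tau<t_*$ slightly larger than $r_z(x_0)$.

Choose a box $U\ni x_0$, and then $t\in(r_z(x_0),\tau)$ with $B_\infty\cap\{r_z\le t\}\subset U$. The compact set $\{r_z\le t\}\setminus U$ misses $B_\infty$, so it misses some member of $\mathcal F$. For that member the step $(z,t,U)$ is admissible, and it removes $x_0$. This contradicts $x_0\in B_\infty$. □

We fix such a scheme. It depends only on $c$, $\Omega$, $\Sigma$, $B$ and $t_*$. We say that $f,g$ *belong to one of the cases* (a)–(e) if their restrictions to every $U_j$ do so, in the coordinates of $z_j$. In (d) and (e), $J$ is the Jacobian of these coordinates.

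For each $j$, choose $p$ masks as in the proof of Theorem 9, with $\overline U_j$ in place of $B$. Let $T_j$ be the corresponding channels on $(0,t_j)$, and put $T=(T_1,\dots,T_M)$. We fix any $l$ for which Lemma 8(i) holds for all of them, and we let $N$ be the largest of the integers from Proposition 3.

Stability needs some control of how the slices change with depth.

**Definition 3 (regular source)** *Let $R>0$ and $0<\beta\le1$. A source with atomic slices is regular if $\|f\|_{\mathcal M}\le R$ and every set*
$$\operatorname{supp}f\cap U_j\cap\{t-h\le r_{z_j}\le t\},\qquad 0<h\le1,$$
*can be covered by $k$ balls of radius $Rh^\beta$. A source with piecewise constant slices is regular if $\|f\|_{BV(\mathbb R^2)}\le R$. In that case we put $\beta=1$.*

**Theorem 11 (arbitrary media)** *Assume (4.4), and let $f,g$ belong to one of the cases (a)–(e). The operator $T$ has $Mp$ channels, uses only data on $\Sigma\times(0,t_*)$, and has the following properties.*

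*(i) If $Tf=Tg$, then $f=g$.*

*(ii) Let $f$ be regular. Let $g$ be regular in the cases (a), (b) and (d), and let $g\in\mathcal C$ in the cases (c) and (e). Then*
$$\|f-g\|_{-1}\le C\,\|Tf-Tg\|_{-l}^{\gamma},\qquad\gamma=\Big(\frac{\beta}{N(l+1+\beta)}\Big)^M, \tag{4.6}$$
*with $C$ independent of $f$ and $g$.*

*Proof.* Put $\sigma=f-g$ and $r_j=r_{z_j}$. By (4.5) there are $\chi_j\in C_c^\infty(U_j)$ with $0\le\chi_j\le1$ and $\chi_j=1$ near $B_{j-1}\cap\{r_j\le t_j\}$.

(i) Suppose that $\operatorname{supp}\sigma\subset B_{j-1}$. Then $(1-\chi_j)\sigma$ vanishes on $\{r_j<t_j\}$, so Lemma 8(i) gives $T_j(\chi_j\sigma)=0$. Multiplication by $\chi_j$ keeps the slices in the cone $\mathcal Z$ of Proposition 3. Lemma 4, applied on $(0,t_j)$, shows that $\chi_j\sigma=0$ on $\{r_j<t_j\}$. Hence $\operatorname{supp}\sigma\subset B_j$. After $M$ steps we obtain $\sigma=0$.

(ii) Put $\delta=\|T\sigma\|_{-l}$. The mass of $\sigma$ is bounded, so by (i) we may assume $0<\delta\le1$. Let $\gamma_j=(\beta/(N(l+1+\beta)))^j$. We show by induction that
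$$\|\psi\sigma\|_{-1}\le C_\psi\,\delta^{\gamma_j}\qquad\text{for all }\psi\in C_c^\infty(\mathbb R^n\setminus B_j). \tag{4.7}$$
For $j=0$ the left side is zero, and for $j=M$ we obtain (4.6).

Assume (4.7) for $j-1$. Write $\chi=\chi_j$ and $\mu=\chi\sigma$, and work in the coordinates of $U_j$. Choose $0\le\eta\in C_c^\infty(0,1)$ with integral one, and put $\eta_h=h^{-1}\eta(\cdot/h)$. A superscript $h$ denotes convolution with $\eta_h$ in $r$, so that
$$\langle\mu^h_t,\varphi\rangle=\int\eta_h(t-r)\,\varphi(\xi)\,d\mu(r,\xi).$$
We take $h\le h_0$, where $h_0\le1$ is so small that shifts of $\operatorname{supp}\chi$ in $r$ by at most $h_0$ stay in $U_j$.

*First step: the averaged slices are close to the cone.* We claim that
$$\int\operatorname{dist}(\mu_t^h,\mathcal Z)\,dt\le Ch^\beta. \tag{4.8}$$
If $f$ is regular with atomic slices, then $(\chi f)_t^h$ is carried by $k$ sets of diameter at most $Ch^\beta$. Moving the mass of each set to one of its points changes the slice by at most $Ch^\beta\|(\chi f)^h_t\|_{\mathcal M}$ in $\|\cdot\|_{-1}$. The integral of these masses is at most $R$. In (a) and (b) we treat $g$ in the same way, and in (c) we use $(\chi g)^h_t\ge0$. This proves (4.8) in these cases.

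In (d) and (e), the density $(\chi Jf)^h$ differs from $\chi Jf$ by $O(h)$ in $L_1$, because $\chi Jf$ is bounded in $BV$. In (d) the same holds for $g$. In (e), $(\chi Jg)^h$ differs from $\chi Jg^h$ by $O(h)$, and $0\le g^h\le1$. The slices of $\chi J(f-g)$ in (d), and of $\chi J(f-g^h)$ in (e), lie in $\mathcal Z$. So (4.8) holds here as well.

*Second step: the averaged source has small data.* The compact set $\operatorname{supp}(1-\chi)\cap\{r_j\le t_j\}$ misses $B_{j-1}$. Choose $\psi_0\in C_c^\infty(\mathbb R^n\setminus B_{j-1})$ equal to one on it. Lemma 8(i) and the induction hypothesis give
$$T_j\mu=T_j\sigma-T_j\big(\psi_0(1-\chi)\sigma\big),\qquad\|T_j\mu\|_{-l}\le C\delta^{\gamma_{j-1}}.$$
Convolution with $\eta_h$ uses only earlier times, and $T_j\mu$ vanishes on $(0,h_0)$. So $(T_j\mu)*\eta_h$ is bounded by $Ch^{-l-1}\delta^{\gamma_{j-1}}$ on $(0,t_j)$.

For $0<h'<h$, compare the signal of $\mu$ shifted by $h'$ in $r$ with the signal $T_j\mu$ delayed by $h'$. By (2.2), their difference has the coefficients
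$$\kappa(r+h',\xi)-\kappa(r,\xi)\qquad\text{and}\qquad V(t,r+h',\xi)-V(t-h',r,\xi),$$
the latter on $r+h'\le t$. Both are $O(h)$. Averaging over $h'$ gives
$$\|T_j\mu^h\|_{\mathcal M}\le C\big(h^{-l-1}\delta^{\gamma_{j-1}}+h\big). \tag{4.9}$$

*Third step: conclusion.* Apply Lemma 4 on $(0,t_j)$, insert (4.8) and (4.9), and choose $h=h_0\delta^{\gamma_{j-1}/(l+1+\beta)}$. This yields
$$\int_0^{t_j}\|\mu_t^h\|_{-N}\,dt\le C\delta^{N\gamma_j}.$$
Let $\psi\in C_c^\infty(\{r_j<t_j\})$ and $\|\varphi\|_{C^N}\le1$, and fix $\tilde\chi\in C_c^\infty(U_j)$ equal to one on $\operatorname{supp}\chi$. The function $\tilde\chi\psi\varphi$ has bounded $C^N$ norm in $(r,\xi)$ and vanishes for $r\ge t_j$. Its integrals against $\mu$ and $\mu^h$ differ by $O(h)$. Hence $\|\psi\chi\sigma\|_{-N}\le C\delta^{N\gamma_j}$, and (2.1) gives $\|\psi\chi\sigma\|_{-1}\le C\delta^{\gamma_j}$.

The support of $\psi(1-\chi)$ misses $B_{j-1}$, so the induction hypothesis bounds $\psi(1-\chi)\sigma$. Thus the estimate in (4.7) holds for this $\psi$. Since
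$$\mathbb R^n\setminus B_j=(\mathbb R^n\setminus B_{j-1})\cup\{r_j<t_j\},$$
a partition of unity completes the induction. □

**Corollary 12 (noisy recovery)** *Assume (4.4), and let $T$ be the operator of case (c) or (e). Let $f\in\mathcal C$ and $\|y^\delta-Tf\|_{-l}\le\delta$. The convex problem $\min_{g\in\mathcal C}\|y^\delta-Tg\|_{-l}$ has a minimizer. For every minimizer $f^*$ and every regular sparse source $f^k$ of that case,*
$$\|f^*-f\|_{-1}\le C\big(\|f-f^k\|_{-1}+\delta\big)^\gamma.$$

*Proof.* Existence follows as for (3.7). Minimality and Lemma 8(i) give $\|T(f^*-f^k)\|_{-l}\le2\delta+C\|f-f^k\|_{-1}$. Apply (4.6) to the pair $f^k,f^*$. The triangle inequality concludes the proof, because $\|f-f^k\|_{-1}$ is bounded and $\gamma\le1$. □

**Remark 13** The number $M$ does not depend on $k$, on the source or on the noise level. We do not know whether it can be bounded in terms of the dimension alone. The stability constants depend on $k$, the medium and the geometry, and we have not estimated them. The exponent $\gamma$ is not claimed to be optimal. The channels integrate over the patch, so the theorems make no claim about finitely many point detectors.

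## 5 Examples

We first describe some sources to which the theorems apply. Let $n=2$ and $c\equiv1$, so that Theorem 9 holds for every patch and the fronts are circles. A sum of $m$ constant densities on ellipses, with arbitrary overlaps, has at most $4m$ jumps on almost every circle. Hence one system of $8m+1$ signals distinguishes all such images, both from each other and from every other image with at most $4m$ jumps per circle. Corners, cusps and junctions need no separate treatment.

Next let the medium and the dimension be arbitrary. Consider a finite union of compact $C^2$ arcs, such as a network of thin vessels with branchings and crossings. Assume that, within $\overline U_j$, the restriction of $r_{z_j}$ to each arc has only nondegenerate critical points. Locally its first or second derivative is then bounded away from zero. So a layer of thickness $h$ meets each small subarc in at most two pieces of length $O(\sqrt h)$. By compactness there are $k$ and $R$ for which every measure of mass at most one on the network is regular with $\beta=1/2$. No smoothness of the density along the vessels is needed.

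Finally, Section 3 is not restricted to waves. For a smooth weight $W>0$ and slopes $v$ in an arbitrarily small open interval $I\ni0$, consider the weighted Radon transform
$$(R_Wf)(s,v)=\int_{\mathbb R^2}W(x,v)\,\delta(s-x_1+vx_2)\,df(x).$$
For some smooth positive weights, such transforms fail to be injective even when all lines are available [6].

Let $B\subset\mathbb R^2$ be compact, and choose $\varepsilon>0$ with $\varepsilon x_2\in I$ on $B$. We use the coordinates $r=x_1-\varepsilon x_2^2/2$ and $\xi=x_2$. After a translation, $0<r<\tau$ on $B$. For $a\in C_c^\infty(I/\varepsilon)$, put
$$y(t)=\int a(\zeta)\,(R_Wf)\big(t-\tfrac\varepsilon2\zeta^2,\varepsilon\zeta\big)\,d\zeta,\qquad Tf=\frac d{dt}\int_0^t\frac{y(t')}{\sqrt{t-t'}}\,dt'.$$
Up to a constant, $Tf$ is the half derivative of the compressed signal $y$.

**Proposition 14** *For every smooth $W>0$ and each of the cases (a)–(f) with $n=2$, there are $p$ masks for which this operator satisfies (3.6). Slices are taken along the parabolas $r=\text{const}$.*

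*Proof.* The argument of the delta function equals $t-r-\frac\varepsilon2(\zeta-\xi)^2$. So the kernel of $y$ is $(t-r)_+^{-1/2}\,b(t-r,x)$, where
$$b(h,x)=(2\varepsilon)^{-1/2}\sum_\pm a(\zeta_\pm)W(x,\varepsilon\zeta_\pm),\qquad\zeta_\pm=\xi\pm\sqrt{2h/\varepsilon}.$$
The sum is a smooth even function of $\sqrt h$, and hence a smooth function of $h\ge0$. The Abel integral turns this kernel into
$$\mathbf 1_{\{t\ge r\}}\int_0^1\frac{b(\theta(t-r),x)}{\sqrt{\theta(1-\theta)}}\,d\theta .$$
Differentiation in $t$ gives (2.2) with the weight $\kappa=\pi\sqrt{2/\varepsilon}\,W(x,\varepsilon x_2)$ near $B$. Choose the polynomials of Proposition 3, cut them off outside $\xi(B)$, and apply Theorem 5. □
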